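# Influence Limitation Under Spectral and Matroid Constraints: Dimension-Free Rounding for Submodular Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Removing edges from a social network can limit the influence of harmful users, but it can also cut communities apart, even when each user loses only a few edges. We study influence limitation under a matroid constraint together with a spectral constraint, which ensures that every group of users keeps a $1-\rho$ fraction of its outside ties. If each candidate edge has effective resistance at most $\delta\rho$, we obtain expected approximation ratio $1-1/\mathrm e-O(\sqrt\delta)$ with no constraint violated. Exceeding $1-1/\mathrm e$ by a constant is NP-hard.

The result follows from a rounding theorem for any matroid, any monotone submodular objective and any semidefinite packing constraint. If the normalized constraint matrices have norm at most $\delta$ and rank at most $r$, rounding loses an $O(\sqrt{\delta\log 2r})$ fraction of the multilinear value in expectation. The previous bound had the dimension in place of $r$. For bounded rank, the order $\sqrt\delta$ is optimal. With no matroid and traces at most $\delta<1$, we find the exact fraction that can be retained, $(1-\sqrt\delta)^2$, and attain it online.

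**Keywords:** Influence Minimization, Matroid, Submodularity, Spectral Rounding

## 1 Introduction

A platform that removes connections to slow down misinformation also removes connections that carry legitimate content. Medya, Silva and Singh [1] observed that a budget on the number of removals does not control this damage. An optimal solution may disconnect the network or fall mostly on a small part of it. They therefore capped the number of incoming edges removed at each user, which is a matroid constraint, and solved the problem by continuous relaxation and rounding.

A cap per user still leaves groups unprotected. If two communities are joined by a matching, a cap of one allows the whole matching to be removed. This raises the following question: *can influence be limited almost as well when every group of users must keep most of its ties to the rest of the network?*

One matrix inequality protects all groups at once: the Laplacian of the removed edges must be at most $\rho$ times the Laplacian of the network. This inequality is easy to add to the relaxation. The difficulty lies in rounding.

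Rounding analyses based on concentration pay for a union bound. It appears as the $\log n$ in the rounding theorem of [1], and as the logarithm of the dimension in the matrix concentration theorem for matroid rounding of Harvey and Olver [7]. If one edge uses at most a $\delta$ fraction of the spectral allowance, the resulting loss is $O(\sqrt{\delta\log n})$ on $n$ users. For fixed $\delta$, this bound becomes empty as the network grows.

We remove the dependence on $n$. Our algorithm runs ordinary swap rounding and discards a few of the selected elements along the way, with probabilities read from a matrix that records the remaining slack. The contributions are:

- **Rounding in every matroid (Theorem 4, Corollary 1).** Take positive semidefinite matrices of norm at most $\delta$ and rank at most $r$ whose fractional sum is at most $I$. For $0<\epsilon\le1$, we round to an independent set whose sum is always at most $(1+\epsilon)I$. Every monotone submodular objective loses, in expectation, at most a fraction $O(\sqrt r\,\delta/\epsilon)\exp(-\Omega(\epsilon^2/\delta))$ of its multilinear value. With no violation, the loss is $O(\sqrt{\delta\log 2r})$.
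- **The exact constant without a matroid (Theorems 3 and 6).** For traces at most $\delta<1$, an online rule retains a $(1-\sqrt\delta)^2$ fraction. No rounding guarantees more, even offline and for a linear objective.
- **Influence limitation (Theorems 1 and 5).** For candidate edges of effective resistance at most $\delta\rho$, we obtain ratio $1-1/\mathrm e-O(\sqrt\delta)$ against the best set satisfying the same matroid and spectral constraints. The term $1-1/\mathrm e$ is optimal.

## 2 Influence Limitation

### 2.1 Credit Distribution Model

We use the model of [1, 2]. There is a directed graph $G(V,E)$, a target set $X\subseteq V$ and a log of actions. Each action $a$ defines an acyclic propagation graph, made of the edges $(u,v)$ for which $u$ performed $a$ before $v$ did. These edges carry fixed direct credits $\gamma_{(u,v)}(a)\ge0$.

The credit of $X$ at a user $v$ who performed $a$ is $\Gamma_{X,v}(a)=1$ if $v\in X$. Otherwise it is $\sum_{(u,v)}\Gamma_{X,u}(a)\gamma_{(u,v)}(a)$, summed over the propagation edges entering $v$. The influence $\sigma_{cd}(G,X)$ averages this credit over the actions of each user and sums over the users who acted.

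Given candidate edges $C\subseteq E$, the objective is
$$\Delta(B)=\sigma_{cd}(G,X)-\sigma_{cd}(G-B,X),\qquad B\subseteq C.$$
It is monotone, submodular and computable in polynomial time [1].

### 2.2 Problem Definitions

For $B\subseteq E$, let $L_B=\sum_{(u,v)\in B}(\mathbf 1_u-\mathbf 1_v)(\mathbf 1_u-\mathbf 1_v)^{T}$. This Laplacian ignores directions.

**Definition 1.** For $\rho\in(0,1)$, a set $B$ is *$\rho$-thin* if $L_B\preceq\rho L_E$.

Testing the inequality on $\mathbf 1_U$ shows that a $\rho$-thin set contains at most a $\rho$ fraction of the edges between $U$ and $V\setminus U$, for every $U$. The *effective resistance* of an edge $e$ is the least $s$ with $L_{\{e\}}\preceq sL_E$. An edge of resistance above $\rho$ lies in no $\rho$-thin set.

**Problem 1. Thin Influence Limitation (TIL).** Given $G$, the log, $X$, $C$, $\rho$ and a matroid $M$ on $C$, find a $\rho$-thin independent set $B$ maximizing $\Delta(B)$.

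The uniform matroid gives the budget constraint of [1], and a partition matroid gives the caps per user. A general matroid is given by an independence oracle.

**Example 1.** Join two cliques of size $n$ by a perfect matching. The ends of a matching edge are also joined by $n-1$ edge-disjoint paths of length three, so its resistance is at most $3/n$. A $\rho$-thin set contains at most $\rho n$ matching edges.

**Theorem 1.** *Fix $\delta,\rho\in(0,1)$ and $\xi>0$. It is NP-hard to approximate TIL within $1-1/\mathrm e+\xi$, even when $M$ is uniform and all candidate edges have effective resistance at most $\delta\rho$.*

*Proof.* See Appendix A. ∎

Our algorithms address a more general problem. Each $e\in C$ has a positive semidefinite $d\times d$ matrix $A_e$. Write $A(S)=\sum_{e\in S}A_e$ and $A(y)=\sum_e y_eA_e$.

**Problem 2.** Given a monotone submodular $f$ with $f(\emptyset)=0$, maximize $f(S)$ over independent sets $S$ with $A(S)\preceq I$.

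**Definition 2.** For $r\ge1$, the matrices are *$(\delta,r)$-small* if $\|A_e\|\le\delta$ and $\operatorname{tr}A_e\le r\delta$ for all $e$.

Matrices of norm at most $\delta$ and rank at most $r$ are $(\delta,r)$-small. TIL is the case $A_e=\rho^{-1}L_E^{+/2}L_{\{e\}}L_E^{+/2}$, where $L_E^{+/2}$ is the square root of the pseudoinverse. These matrices are $(\delta,1)$-small when the candidate resistances are at most $\delta\rho$.

## 3 Submodularity

Throughout, objectives are monotone and submodular and vanish on $\emptyset$. We write $f(e\mid T)=f(T+e)-f(T)$. The multilinear extension $F(y)$ is the expected value of $f$ on a set that contains each $e$ independently with probability $y_e$. It is convex along each direction $\mathbf 1_e-\mathbf 1_{e'}$, and $F(ty)\ge tF(y)$ for $t\in[0,1]$ [4].

Our rounding discards elements in a way that may be correlated with their marginal values. This section shows that a second-moment bound on the discarding probabilities controls the loss. The first step caps the marginal values. Given $f$ and $y$, define
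$$\mu_e=\int_0^1\partial_eF(ty)\,dt,\qquad g_K(T)=\min_{U\subseteq T}\{f(U)+K\mu(T\setminus U)\}.$$
The $\mu_e$ are the Aumann–Shapley prices. They are nonnegative and satisfy $\sum_e\mu_ey_e=F(y)$.

**Lemma 1.** *For every $K>0$, the multilinear extension of $g_K$ at $y$ is at least $(1-\mathrm e^{-K})F(y)$.*

*Proof.* See Appendix B. ∎

We also use two facts of Edmonds [8]. First, $g_K$ is monotone and submodular. Second, let $P_T=\{w\in\mathbb R_+^T: w(U)\le f(U)\text{ for all }U\subseteq T\}$. Then every maximal vector of $\{w\in P_T:w\le K\mu\}$ has coordinate sum $g_K(T)$.

Call a random set $R$ *lossless for $y$* if $\Pr[e\in R]=y_e$ for all $e$, and $\mathbb E\,g(R)$ is at least the multilinear extension of $g$ at $y$ for every monotone submodular $g$.

**Theorem 2.** *Let $R$ be lossless for $y$ and let $S\subseteq R$ be random. Put $\pi_e=\Pr[e\in R\setminus S\mid R]$. If $\mathbb E\,\pi_e^2\le\beta^2y_e$ for all $e$, then $\mathbb E f(S)\ge(1-3\beta)F(y)$.*

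*Proof.* Assume $0<\beta\le1$ and let $J=\lceil1/\beta\rceil$. Since $\pi_e=0$ when $e\notin R$, Cauchy–Schwarz gives $\mathbb E\,\pi_e\le\beta y_e$.

For each outcome of $R$, start with $w=0$. For $K=1,\dots,J$ in turn, increase $w$ to a maximal vector of $\{w\in P_R:w\le K\mu\}$. The final vector depends only on $R$ and satisfies
$$f(S)\ge w(S),\qquad \sum_{e\in R}\min\{w_e,K\mu_e\}\ge g_K(R)\quad(1\le K\le J).$$

For $\pi\in[0,1]$ and $u\ge0$ we have
$$\frac1J\sum_{K=1}^J\min\{u,K\}-(1-\pi)u\le\pi+\frac{J\pi^2}{2}.\tag{1}$$
Indeed, the left side vanishes at $u=0$, has slope $\pi-k/J$ on $(k,k+1)$ for $0\le k<J$, and is nonincreasing for $u>J$. It is therefore at most $\sum_{k\ge0}(\pi-k/J)_+\le\pi+J\pi^2/2$.

Apply (1) with $u=w_e/\mu_e$ and multiply by $\mu_e$. Elements with $\mu_e=0$ have $w_e=0$ and can be ignored. By losslessness and Lemma 1,
$$\begin{aligned}
\mathbb E f(S)\ge\mathbb E\sum_{e\in R}(1-\pi_e)w_e
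&\ge\frac1J\sum_{K=1}^J\mathbb E\,g_K(R)-\sum_e\mu_e\,\mathbb E\Big[\pi_e+\frac{J\pi_e^2}2\Big]\\
&\ge\Big(1-\frac1{(\mathrm e-1)J}-\beta-\frac{J\beta^2}2\Big)F(y).
\end{aligned}$$
The claim follows from $1/\beta\le J\le2/\beta$. ∎

## 4 Spectrally Constrained Problem

### 4.1 The Filter

The filter maintains a slack matrix $Z\succ0$. It has two parameters, an integer $m\ge1$ and a number $\theta\in[0,1)$. It processes *offers*. An offer is a list of positive semidefinite matrices $N_i$ with probabilities $p_i$ summing to at most one.

> **Algorithm 1: Filter (one offer)**
> 1. Take numbers $q_i\ge0$ with $N_i\preceq q_iZ$. Set $a_i=\min\{1,(1-q_i)_+^m/(1-\theta)\}$.
> 2. Set $\tilde Z=Z+(1-\theta)^{-1}\sum_ip_iN_i$.
> 3. Draw index $i$ with probability $p_i$. With the remaining probability, draw nothing.
> 4. If $i$ was drawn, accept it with probability $a_i$, using a fresh coin.
> 5. The new slack is $Z'=\tilde Z-N_i$ if $i$ was accepted, and $Z'=\tilde Z$ otherwise.

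Since $(1-q)_+^m\ge1-mq$, the rejection probability satisfies
$$1-a_i\le mq_i\cdot\mathbf 1[mq_i>\theta].\tag{2}$$

For a matrix $W$ with $d$ rows, define $\Phi_W(Z)=\operatorname{tr}\big[(W^TZ^{-1}W)^m\big]$. The next lemma holds for all $W$ at once. Each element can therefore use a potential that sees only the range of its own matrix, which is why the dimension disappears from our bounds.

**Lemma 2.** *In Algorithm 1, $Z'\succ0$ always holds, and $\mathbb E\,\Phi_W(Z')\le\Phi_W(Z)$ for every $W$.*

*Proof.* We have $N_i\preceq q_i\tilde Z$, and $i$ can be accepted only if $q_i<1$. Thus $Z'\succ0$.

We use two standard facts about positive semidefinite matrices [26]. The function $Q\mapsto\operatorname{tr}Q^m$ is convex and monotone. The Lieb–Thirring inequality states that $\operatorname{tr}[(Q^{1/2}HQ^{1/2})^m]\le\operatorname{tr}[Q^mH^m]$.

Since $\Phi_W$ depends only on $WW^T$, we may assume that $W$ has full column rank. Put
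$$Y=\tilde Z^{-1},\qquad Q=W^TYW\succ0,\qquad D_i=W^TYN_iYW.$$
Then $D_i\preceq q_iQ$.

Suppose $q_i<1$. The matrix $T=Y^{1/2}N_iY^{1/2}$ has eigenvalues in $[0,q_i]$, so $(I-T)^{-1}\preceq I+T/(1-q_i)$. Hence
$$W^T(\tilde Z-N_i)^{-1}W\preceq Q+\frac{D_i}{1-q_i}=Q^{1/2}(I+U)Q^{1/2},\qquad U=\frac{Q^{-1/2}D_iQ^{-1/2}}{1-q_i}.$$
The eigenvalues of $I+U$ lie in $[1,(1-q_i)^{-1}]$. The mean value theorem gives $(I+U)^m\preceq I+m(1-q_i)^{1-m}U$. By monotonicity and the Lieb–Thirring inequality,
$$\Phi_W(\tilde Z-N_i)\le\operatorname{tr}Q^m+m(1-q_i)^{-m}\operatorname{tr}[Q^{m-1}D_i].$$

Index $i$ is accepted with probability at most $p_i(1-q_i)_+^m/(1-\theta)$. Let
$$D=(1-\theta)^{-1}\sum_ip_iD_i=W^TY(\tilde Z-Z)YW.$$
Averaging, and then using convexity,
$$\mathbb E\,\Phi_W(Z')\le\operatorname{tr}Q^m+m\operatorname{tr}[Q^{m-1}D]\le\operatorname{tr}[(Q+D)^m].$$
Finally, $Q+D=W^T(2Y-YZY)W\preceq W^TZ^{-1}W$, because
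$$Z^{-1}-2Y+YZY=(Z^{-1}-Y)Z(Z^{-1}-Y)\succeq0.$$
Monotonicity completes the proof. ∎

### 4.2 Online Rounding

We first treat the case with no matroid. Elements arrive in an order that is fixed in advance but unknown to the algorithm. Each $e$ is *active* independently with probability $y_e$. On arrival, the algorithm learns $A_e$, $y_e$ and whether $e$ is active. It must decide at once whether to select an active element.

**Theorem 3.** *Suppose $\operatorname{tr}A_e\le\delta<1$ for all $e$ and $A(y)\preceq I$. There is an online rule whose output $S$ always satisfies $A(S)\preceq I$, and for every monotone submodular $f$,*
$$\mathbb E f(S)\ge(1-\sqrt\delta)^2F(y).$$
*In particular, $\Pr[e\in S]\ge(1-\sqrt\delta)^2y_e$.*

*Proof.* Keep each active element with probability $1-\sqrt\delta$. The kept set $R$ has independent coordinates with means $y'=(1-\sqrt\delta)y$.

Run the filter with $m=1$ and $\theta=0$, starting from $Z=\sqrt\delta I$. Element $e$ offers the single matrix $A_e$ with probability $y'_e$, and it is drawn when $e\in R$. Use $q_e=\operatorname{tr}(A_eZ^{-1})$. Let $S$ be the accepted set. The final slack $\sqrt\delta I+A(y')-A(S)$ is positive definite, so $A(S)\preceq I$.

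Fix $e$, and let $h\ge0$ be a nonincreasing function of $R-e$. We claim that
$$\mathbb E\big[h\cdot\mathbf 1[e\in S]\big]\ge(1-\sqrt\delta)\,y'_e\,\mathbb E h.\tag{3}$$

Before $e$ arrives, let $h_t$ be the conditional mean of $h$ after $t$ arrivals, and let $\phi_t=\operatorname{tr}(A_eZ^{-1})$ at that time. By Lemma 2, $\phi_t$ is a supermartingale, and $\phi_0\le\sqrt\delta$.

Given the past, $h_t$ depends only on whether the $t$-th element is in $R$, and it is no larger when that element is in $R$. The conditional mean of $\phi_t$ is no smaller in that case. Their conditional covariance is therefore at most zero, so $h_t\phi_t$ is a supermartingale too. Just before $e$ arrives we have $\phi_t=q_e$. The left side of (3) is thus
$$y'_e\,\mathbb E[h_t(1-\phi_t)_+]\ge y'_e(1-\sqrt\delta)\,\mathbb Eh,$$
which proves the claim.

Let $R_{<e}$ be the part of $R$ that precedes $e$. Submodularity gives $f(S)\ge\sum_{e\in S}f(e\mid R_{<e})$. Also, $\sum_ey'_e\,\mathbb Ef(e\mid R_{<e})=F(y')$. Applying (3) with $h=f(e\mid R_{<e})$ yields
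$$\mathbb Ef(S)\ge(1-\sqrt\delta)F(y')\ge(1-\sqrt\delta)^2F(y).\qquad∎$$

## 5 Matroid Constrained Problem

### 5.1 Continuous Relaxation

Let $P(M)$ be the independence polytope of $M$. The set $\mathcal P=\{y\in P(M):A(y)\preceq I\}$ is convex and down-closed, and it has a separation oracle. Linear functions can therefore be optimized over it to any desired accuracy, which is all that continuous greedy [4] requires.

In time polynomial in the input and $1/\xi$, continuous greedy returns $y\in\mathcal P$ with
$$\mathbb E\,F(y)\ge(1-1/\mathrm e-\xi)\,\mathrm{OPT}.\tag{4}$$
The point $y$ can be written as a convex combination of independent sets in polynomial time (see [5]).

### 5.2 Rounding

The following is our main result.

**Theorem 4.** *Let $M$ be any matroid and let the matrices be $(\delta,r)$-small. Let $y\in P(M)$ satisfy $A(y)\preceq I$, and let $0<\epsilon\le1$. Put*
$$\beta=400\sqrt r\;\frac\delta\epsilon\,\exp\Big(-\frac{\epsilon^2}{2640\,\delta}\Big).$$
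*A randomized polynomial-time algorithm, which does not consult any objective, returns an independent set $S$ such that:*

1. *$A(S)\preceq(1+\epsilon)I$ always holds;*
2. *$\Pr[e\in S]\ge(1-\beta)y_e$ for every $e$;*
3. *$\mathbb Ef(S)\ge(1-3\beta)F(y)$ for every monotone submodular $f$.*

We have not optimized the constants.

Write $y=\sum_k\lambda_k\mathbf 1_{B_k}$ with all $\lambda_k>0$. We may assume that the $B_k$ are bases. To arrange this, add free dummy elements and truncate the matroid to its original rank. Dummies have zero matrices, do not affect the objective, and are dropped at the end.

**Tokens and matches.** Each element of each base carries a *token*, whose weight is the weight of that base. A token is *live* or *dead*, and initially all are live.

Swap rounding [5] merges bases $B,B'$ of weights $\alpha,\alpha'$ into one base of weight $w=\alpha+\alpha'$. We describe the merge as a sequence of *matches*, each between a token of $B$ and a token of $B'$. The first wins with probability $\alpha/w$, and the second wins otherwise. The winner gets weight $w$ and the loser is removed.

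First, for each $e\in B\cap B'$, the two tokens of $e$ play each other. Then, while $B\ne B'$, choose $e\in B\setminus B'$ and $e'\in B'\setminus B$ such that $B-e+e'$ and $B'-e'+e$ are both bases. Such a pair exists by symmetric exchange. Their tokens play, and the winning element replaces the losing one in the loser's base.

Each token plays exactly once in a merge. All choices of bases and elements follow a fixed rule that ignores which tokens are live.

> **Algorithm 2: Filtered Swap Rounding**
>
> Set $m=\max\{2,\lfloor\epsilon^2/(660\delta)\rfloor\}$ and $\epsilon_j=2^{-j/2}\epsilon/11$. Take the least $j_0\ge0$ with all $\lambda_k>2^{-j_0-1}$.
>
> For stages $j=j_0,j_0-1,\dots,0$:
> 1. Start a new filter with parameters $m$ and $\theta=\epsilon_j$, and slack $Z=\epsilon_jI$.
> 2. Take the bases of weight at most $2^{-j}$. If their number is odd, leave out the lightest. Pair up the rest, and merge the pairs one after another.
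> 3. Treat each match as one offer. A live token of element $e$ offers $N=wA_e$, with its winning probability and with $q=\|Z^{-1/2}NZ^{-1/2}\|$. A dead token offers nothing. The outcome of the match is the draw.
> 4. A live winner that the filter rejects becomes dead. Dead tokens stay dead.
>
> Let $R$ be the final base. Return the set $S$ of its elements with live tokens.

*Proof of Theorem 4.*

**Termination.** We claim that before stage $j$, at most one base has weight at most $2^{-j-1}$. This holds for $j=j_0$. If it holds before stage $j$, then every pair that avoids the lightest base has total weight above $2^{-j}$. So at most one base has weight at most $2^{-j}$ after the stage. In particular, a single base remains after stage $0$, and $S\subseteq R$ is independent. There are polynomially many stages and matches.

**The spectral bound.** Let $\Lambda$ be the sum, over live tokens, of the token's weight times its matrix. Initially $\Lambda=A(y)\preceq I$, and finally $\Lambda=A(S)$.

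In a match, $\sum_ip_iN_i$ is exactly the contribution of the two players to $\Lambda$. The accepted matrix, if there is one, is their contribution afterwards. Since the slack stays positive definite, stage $j$ gives
$$\Lambda_{\rm after}\preceq\epsilon_jI+(1-\epsilon_j)^{-1}\Lambda_{\rm before}.$$
As $\sum_j\epsilon_j\le\epsilon/3$, we obtain $A(S)\preceq\frac{1+\epsilon/3}{1-\epsilon/3}I\preceq(1+\epsilon)I$.

**$R$ is lossless.** Consider the weighted sum of the indicator vectors of the current bases. It starts at $y$ and ends at $\mathbf 1_R$. Each match changes it by a mean-zero multiple of some $\mathbf 1_e-\mathbf 1_{e'}$. Multilinear extensions of submodular functions are convex along these directions, so $R$ is lossless for $y$.

**One token in one stage.** Fix a token $t$ of element $e$, with initial weight $\lambda$. If $t$ plays in stage $j$ while live, let $\kappa_{t,j}$ be the rejection probability $1-a_i$ that the filter assigns to it. Otherwise let $\kappa_{t,j}=0$. Put
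$$\tau_j=\frac{2^{1-j}\delta}{\epsilon_j}=22\cdot2^{-j/2}\,\frac\delta\epsilon.$$

Condition on the history before stage $j$. This determines whether $t$ plays while live. If it does, the history also determines the merged weight $w\le2^{1-j}$. Take $W$ with $WW^T=wA_e$. At the start of the stage,
$$\Phi_W(Z)=(w/\epsilon_j)^m\operatorname{tr}A_e^m\le r\tau_j^m.$$

The past determines which match is played next, so the moment just before the match of $t$ is a bounded stopping time. At that moment, the value $q=\|W^TZ^{-1}W\|$ assigned to $t$ satisfies $q^m\le\Phi_W(Z)$. Lemma 2 and optional stopping give $\mathbb E\,q^m\le r\tau_j^m$.

By (2), $\kappa_{t,j}^2\le(mq)^m/\epsilon_j^{m-2}$. If $m>2$, then $m\tau_j/\epsilon_j=242\,m\delta/\epsilon^2\le1/\mathrm e$. So for every $m\ge 2$ chosen by the algorithm,
$$\mathbb E[\kappa_{t,j}^2\mid\text{history before stage }j]\le r(m\tau_j)^2\Big(\frac{m\tau_j}{\epsilon_j}\Big)^{m-2}\le b_j^2,\qquad b_j=\sqrt r\,\tau_j\,m\,\mathrm e^{1-m/2}.\tag{5}$$

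Let $\mathcal W_t$ be the event that $t$ reaches the final base, live or dead. The weight of $t$, taken as zero after removal, is a martingale with final value $\mathbf 1[\mathcal W_t]$. Just before the match of $t$ in stage $j$, the number $\kappa_{t,j}$ is already determined, and the weight still has its value $\alpha_{t,j}$ from the start of the stage. By (5),
$$\mathbb E\big[\kappa_{t,j}^2\mathbf 1[\mathcal W_t]\big]=\mathbb E[\kappa_{t,j}^2\alpha_{t,j}]\le b_j^2\,\mathbb E\,\alpha_{t,j}=b_j^2\lambda.\tag{6}$$

**Summing over stages.** Define $\kappa_e=\sum_j\sum_t\kappa_{t,j}\mathbf 1[\mathcal W_t]$, where $t$ ranges over the tokens of $e$. The events $\mathcal W_t$ are disjoint, and the initial weights of these tokens sum to $y_e$. By (6) and Minkowski's inequality,
$$(\mathbb E\,\kappa_e^2)^{1/2}\le\sqrt{y_e}\sum_jb_j.$$
We have $\sum_j\tau_j\le76\,\delta/\epsilon$ and
$$m\,\mathrm e^{1-m/2}\le4\,\mathrm e^{-m/4}\le4\,\mathrm e^{1/4}\exp\big(-\epsilon^2/(2640\,\delta)\big).$$
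Therefore $\sum_jb_j\le\beta$.

The outcomes of all matches are independent of the acceptance coins. Condition on these outcomes, which fixes $R$ and its tokens. Given also the earlier acceptance coins, a final token $t$ dies in stage $j$ with probability $\kappa_{t,j}$. Hence
$$\pi_e=\Pr[e\in R\setminus S\mid R]=\mathbb E[\kappa_e\mid R].$$
Jensen's inequality gives $\mathbb E\,\pi_e^2\le\beta^2y_e$. Part 2 follows by Cauchy–Schwarz, and part 3 by Theorem 2. ∎

Exact eigenvalues are not essential. Lemma 2 allows any upper estimate of $q$, and an estimate within a factor $1+1/m$ changes (5) by a factor of at most $\mathrm e$.

**Corollary 1.** *For $(\delta,r)$-small matrices, any $y\in\mathcal P$ can be rounded in polynomial time to an independent set $S$ with $A(S)\preceq I$ and*
$$\mathbb Ef(S)\ge\big(1-O(\sqrt{\delta\log2r})\big)F(y)$$
*for every monotone submodular $f$.*

*Proof.* Let $\epsilon^2=2640\,\delta\ln2r$. If $\epsilon>1$, return the empty set. Otherwise apply Theorem 4 to the point $y/(1+\epsilon)$ and the matrices $(1+\epsilon)A_e$, which are $(2\delta,r)$-small. Then $A(S)\preceq I$ and $\beta=O(\delta/\epsilon)=O(\sqrt\delta)$. Scaling $y$ loses at most a further $\epsilon$ fraction of $F(y)$. ∎

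We can now solve TIL. The first bound below is useful for small $\delta$. The second covers every $\delta<1$.

**Theorem 5.** *Suppose all candidate edges have effective resistance at most $\delta\rho$, where $\delta<1$. There are randomized polynomial-time algorithms for TIL that always return a $\rho$-thin independent set and have expected approximation ratios*

*(a) $1-1/\mathrm e-O(\sqrt\delta)$;*

*(b) $(1-1/\mathrm e)^2(1-\sqrt\delta)^2-\xi$, for any fixed $\xi>0$.*

*Proof.* For (a), combine (4) with Corollary 1 for $r=1$. Every edge between distinct users has resistance at least $1/|E|$, so we can take $\xi=\sqrt\delta$ in polynomial time.

For (b), take $y$ from (4), and let $y'$, $R$ and $S$ be as in the proof of Theorem 3. We use the monotone contention resolution scheme for matroids [6]. This is a randomized map $\psi$ with three properties:

- $\psi(T)$ is an independent subset of $T$;
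- $\Pr[e\in\psi(T)]$ is nonincreasing over sets $T\ni e$;
- $\Pr[e\in\psi(R)\mid e\in R]\ge1-1/\mathrm e-\xi$.

Return $B=S\cap\psi(R)$. Apply (3) to the product of $\Delta(e\mid R_{<e})$ and $\Pr[e\in\psi(R+e)\mid R]$. Both factors are nonincreasing in $R-e$, so by Harris's inequality the mean of the product is at least the product of the means. Summing over $e$ gives
$$\mathbb E\,\Delta(B)\ge(1-\sqrt\delta)(1-1/\mathrm e-\xi)F(y').$$
Now use $F(y')\ge(1-\sqrt\delta)F(y)$ and (4), and rescale $\xi$. ∎

### 5.3 Generalizations

For $(\delta,r)$-small matrices, Corollary 1 and (4) give ratio $1-1/\mathrm e-O(\sqrt{\delta\log2r})-\xi$ for Problem 2.

Several constraints can be combined as diagonal blocks. For example, suppose TIL also has quotas on overlapping sets of edges. If each quota is at least $b$ and each edge counts toward at most $s$ quotas, the combined matrices are $(\max\{\delta,1/b\},s+1)$-small. The guarantee does not depend on the total number of quotas.

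### 5.4 Tightness

The next theorem shows that the constant in Theorem 3 is exact. It also shows that the order $\sqrt\delta$ in Corollary 1 is optimal for bounded $r$. Its matrices are general rank-one matrices, and we do not claim the same lower bound for Laplacians.

**Theorem 6.** *For every $\delta\in(0,1)$ and $\xi>0$, there are rank-one matrices $A_e\succeq0$ of trace $\delta$ and a nonzero $y\in[0,1]^C$ with $A(y)\preceq I$, such that every $S$ with $A(S)\preceq I$ satisfies*
$$|S|\le\big((1-\sqrt\delta)^2+\xi\big)\sum_ey_e.$$

*Proof.* See Appendix C. ∎

Some loss in Theorem 4 is unavoidable, however small the matrices are.

**Observation 1.** *For every $\epsilon\in(0,1)$ and $\delta>0$, there is an instance of Theorem 4 with $d=r=1$ and an objective $f$ such that every independent $S$ with $A(S)\le1+\epsilon$ has $f(S)<F(y)$.*

*Proof.* Take $k\ge2/\delta$ pairs of elements, allow one element per pair, and let $y=1/2$ everywhere. In each pair, one element has size $2/k$ and the other has size $0$. Let $\mathcal T$ be the family of bases of total size at most $1+\epsilon$. Then $|\mathcal T|<2^k$.

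The function $f(S)=|\{T\in\mathcal T:S\not\subseteq T\}|$ is a coverage function. Every feasible $S$ lies in a member of $\mathcal T$, so
$$f(S)\le|\mathcal T|-1<|\mathcal T|(1-2^{-k})=F(y).\qquad∎$$

## 6 Previous Work

**Limiting propagation:** Khalil, Dilkina and Song [3] studied edge deletion under the linear threshold model. Medya, Silva and Singh [1] introduced the credit-based objective and the matroid formulation used here. Their fast rounding meets caps $b$ within a factor $1+\sqrt{6\log n/b}$ with high probability. Neither formulation constrains all cuts.

**Rounding over matroids:** Continuous greedy is analyzed in [4]. Swap rounding is due to Chekuri, Vondrák and Zenklusen [5], who also handle packing constraints whose capacities are logarithmic in their number. The closest result to Theorem 4 is that of Harvey and Olver [7]. They show that lossless matroid rounding exceeds $(1+\epsilon)I$ with probability at most $d\exp(-\Omega(\epsilon^2/\delta))$. Theorem 4 replaces this global failure event by a small chance of discarding each element, with no factor of $d$.

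**Contention resolution:** Rounding followed by deletion is developed in [6], and for sparse packing constraints in [23]. The online version is formalized in [11]. For a single capacity $k$, Alaei [10] retains a $1-O(1/\sqrt k)$ fraction online. Theorem 3 is a matrix counterpart of that result.

**Barrier methods:** Inverse-matrix barriers come from Batson, Spielman and Srivastava [12]. Higher powers and randomized steps appear in [13, 15]. The idea of using the inverse barrier as a supermartingale, which underlies the case $m=1$ of Lemma 2, appears in the online sparsifier of Cohen, Musco and Pachocki [14]. Those algorithms reweight the sampled elements. Our filter keeps their weights and lowers their acceptance probabilities instead.

**Kadison–Singer rounding:** Marcus, Spielman and Srivastava [16] proved dimension-free bounds for partitions of short vectors. Their constant reflects the same Marchenko–Pastur edge as Theorem 6. Later work treats strongly Rayleigh measures [17] and linear costs [18]. Polynomial-time signing algorithms appeared in 2026 [19, 20, 21], and Schatten-norm potentials with square-root logarithmic dependence on rank have been announced in that setting [22]. These results control two-sided error, which ours does not. To our knowledge, they do not preserve a submodular objective over an arbitrary matroid or apply online. Our proofs use none of them.

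## 7 Conclusions

When candidate edges have small effective resistance, influence limitation under a spectral constraint that protects every cut can be approximated almost as well as under a matroid alone. The additional loss is $O(\sqrt\delta)$, whatever the size of the network. The underlying rounding theorem applies to every matroid and every monotone submodular objective, for semidefinite packing constraints with small summands.

The guarantees are one-sided, and the output is an independent set that need not be a base. It remains open whether the exact constant $(1-\sqrt\delta)^2$ can be attained in every matroid.

## Appendix

### A. Proof of Theorem 1

Maximum $k$-coverage is NP-hard to approximate within any constant above $1-1/\mathrm e$ [9]. Given an instance, create a target user $x$ and, for each set $j$, a candidate edge $(u_j,v_j)$ on two new users. Let $M$ be uniform of rank $k$.

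For each item $a$, build a directed path from $x$ through the candidate edges of all sets containing $a$. Put a new connector user before each candidate edge, and end the path with a tail of $\ell$ new users. The users on this path perform action $a$ in path order. Connectors and tails belong to a single action, so the propagation graph of $a$ is exactly this path. Give its edges credit one.

Let $n_0$ be the number of users created so far outside the tails. If the sets chosen by $B$ cover $c(B)$ items, then
$$\ell\,c(B)\le\Delta(B)\le\ell\,c(B)+n_0.$$
Taking $\ell\ge2n_0/\xi$ preserves approximation ratios up to $\xi/2$.

Finally, add $s\ge2/(\delta\rho)$ users who perform no action, each joined to every $u_j$ and $v_j$. This does not change $\Delta$. For each such user $o$ and every vector $z$,
$$\sum_j(z_{u_j}-z_{v_j})^2\le2\sum_j\big[(z_{u_j}-z_o)^2+(z_{v_j}-z_o)^2\big].$$
Summing over $o$ gives $L_C\preceq(2/s)L_E\preceq\delta\rho L_E$. So every subset of $C$ is $\rho$-thin, and every candidate edge has resistance at most $\delta\rho$. ∎

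### B. Proof of Lemma 1

Let $R$ contain each $e$ independently with probability $y_e$. Give the elements independent uniform times $t_e\in[0,1]$, and let $R_t=\{e\in R:t_e\le t\}$. For $e\in R$, define the Shapley value
$$s_e=\mathbb E\big[f(e\mid R_{t_e}-e)\,\big|\,R\big].$$
Submodularity gives $\sum_{e\in U}s_e\le f(U)$ for all $U\subseteq R$. Therefore
$$g_K(R)\ge\sum_{e\in R}\min\{s_e,K\mu_e\}.\tag{7}$$

Fix $e$, and put $H=\int_0^1f(e\mid R_t-e)\,dt$. This variable is independent of whether $e\in R$, and $\mathbb EH=\mu_e$. When $e\in R$, we have $s_e=\mathbb E[H\mid R-e]$.

Write $H=\int_0^\infty H_u\,du$, where $H_u$ is the length of the interval $\{t\in[0,1]:f(e\mid R_t-e)>u\}$. Fix $u$ and let $p(t)=\Pr[H_u>t]$. For $t<1$, this is the probability that $R_t$ lies in the down-closed family $\{T:f(e\mid T-e)>u\}$. For $t\ge1$ it is zero.

We follow the threshold argument of Bollobás and Thomason [24]. Let $s+t<1$. Given $R_s$, the set $R_{s+t}$ contains each $e'$ independently with probability at least $ty_{e'}$. It can lie in the family only if $R_s$ does. Hence $p(s+t)\le p(s)p(t)$, and this also holds trivially when $s+t\ge1$.

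Let $\varphi(s)=\mathbb E(H_u-s)_+$. Integrating over $t$ gives, for almost every $s$,
$$\varphi(s)\le p(s)\,\mathbb EH_u=-\varphi'(s)\,\mathbb EH_u.$$
Since $\varphi(0)=\mathbb EH_u$, it follows that
$$\mathbb E(H_u-K\,\mathbb EH_u)_+\le\mathrm e^{-K}\,\mathbb EH_u.$$

Integrate over $u$. Subadditivity of the positive part gives $\mathbb E(H-K\mu_e)_+\le\mathrm e^{-K}\mu_e$. By Jensen's inequality,
$$\mathbb E\big[\mathbf 1[e\in R]\min\{s_e,K\mu_e\}\big]\ge y_e\,\mathbb E\min\{H,K\mu_e\}\ge(1-\mathrm e^{-K})\mu_ey_e.$$
Sum over $e$ and use (7). ∎

### C. Proof of Theorem 6

Fix $b\in((1-\sqrt\delta)^2,1)$ and an integer $D\ge2/\delta$, and let $d\to\infty$. Take $Dd$ independent standard Gaussian vectors $v_e\in\mathbb R^d$, and set $A_e=\delta v_ev_e^T/\|v_e\|^2$.

With probability tending to one, all the squared lengths are $(1+o(1))d$, and the matrix with columns $v_e$ has norm at most $(\sqrt D+1+o(1))\sqrt d$ [28]. Then $\|A(C)\|\le\delta(\sqrt D+2)^2$. So $y_e=1/(\delta(\sqrt D+2)^2)$ is feasible, and
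$$\sum_ey_e=\frac d\delta\cdot\frac D{(\sqrt D+2)^2}.$$

Let $k=\lceil bd/\delta\rceil$. The choice of $b$ allows us to fix $s$ with $1/\sqrt\delta<s<1+\sqrt{b/\delta}$. For a fixed $k$-set $S$, let $\sigma_i$ be the singular values of the $d\times k$ matrix with columns $v_e$, $e\in S$. Put
$$\zeta_S=\sum_i\big(\sigma_i/\sqrt d-s\big)_+.$$

By the Marchenko–Pastur law [27], the limiting distribution of the $\sigma_i/\sqrt d$ has upper edge $1+\sqrt{b/\delta}$. So $\mathbb E\,\zeta_S\ge cd$ for a constant $c>0$ and all large $d$.

We now use concentration as in [25]. The vector of singular values is $1$-Lipschitz in the Frobenius norm [26] and has at most $d$ entries. Hence $\zeta_S$ is a $1$-Lipschitz function of the Gaussian entries, and
$$\Pr[\zeta_S=0]\le\exp(-c^2d^2/2).$$

There are at most $2^{Dd}$ sets $S$. With probability tending to one, every $k$-set therefore has $\zeta_S>0$, and so $\|A(S)\|\ge(1-o(1))\delta s^2>1$. Every feasible set then has fewer than $bd/\delta$ elements. Its size is at most $b(\sqrt D+2)^2/D$ times $\sum_ey_e$. Take $b$ close to $(1-\sqrt\delta)^2$ and $D$ large. ∎

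## References

[1] S. Medya, A. Silva, A. Singh. Influence minimization under budget and matroid constraints: Extended version. arXiv:1901.02156, 2019.

[2] A. Goyal, F. Bonchi, L. Lakshmanan. A data-based approach to social influence maximization. *PVLDB*, 2011.

[3] E. Khalil, B. Dilkina, L. Song. Scalable diffusion-aware optimization of network topology. *KDD*, 2014.

[4] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.

[5] C. Chekuri, J. Vondrák, R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*, 2010. See also arXiv:0909.4348.

[6] C. Chekuri, J. Vondrák, R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Comput.*, 2014.

[7] N. Harvey, N. Olver. Pipage rounding, pessimistic estimators and matrix concentration. *SODA*, 2014. arXiv:1307.2274.

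[8] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[9] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

[10] S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM J. Comput.*, 2014.

[11] M. Feldman, O. Svensson, R. Zenklusen. Online contention resolution schemes. *SODA*, 2016.

[12] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *STOC*, 2009.

[13] Y. T. Lee, H. Sun. Constructing linear-sized spectral sparsification in almost-linear time. *FOCS*, 2015.

[14] M. Cohen, C. Musco, J. Pachocki. Online row sampling. *APPROX*, 2016.

[15] Z. Allen-Zhu, Z. Liao, L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. *STOC*, 2015.

[16] A. Marcus, D. Spielman, N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 2015.

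[17] N. Anari, S. Oveis Gharan. The Kadison–Singer problem for strongly Rayleigh measures and applications to asymmetric TSP. Preprint, 2014.

[18] L. C. Lau, H. Zhou. A spectral approach to network design. *STOC*, 2020.

[19] E. Ezeunala, H. Jiang. Kadison–Singer in deterministic polynomial time. arXiv:2609.17266, 2026.

[20] T. Kathuria. A walk from free probability to matrix discrepancy, II and III. arXiv:2609.18913 and arXiv:2609.21279, 2026.

[21] A. Jadbabaie, A. Saberi, S. Sra. Kadison–Singer partitions and Bilu–Linial graph signings in polynomial time. arXiv:2609.23855, 2026.

[22] Square-root log-rank standard deviations for the higher-rank Kadison–Singer problem: Polynomial-time algorithms via Schatten-norm potentials. Preprint, as cited in arXiv:2612.50729.

[23] N. Bansal, N. Korula, V. Nagarajan, A. Srinivasan. Solving packing integer programs via randomized rounding with alterations. *Theory of Computing*, 2012.

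[24] B. Bollobás, A. Thomason. Threshold functions. *Combinatorica*, 1987.

[25] A. Guionnet, O. Zeitouni. Concentration of the spectral measure for large matrices. *Electron. Commun. Probab.*, 2000.

[26] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[27] V. Marchenko, L. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mat. Sb.*, 1967.

[28] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
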